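# Termination and Worst-Case Complexity of Simplex Splitting in Approximate Multiparametric Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Bemporad and Filippi approximates the value function of a convex program with $m$ parameters by recursively splitting a simplex at a point of largest interpolation error. Assuming that these points are computed exactly, we determine how long the recursion can last. For $m\ge2$, a concave modulus of continuity of the value function guarantees termination if and only if it is a Lipschitz modulus. In the Lipschitz case, let $K$ be the Lipschitz constant times the initial diameter, and $\epsilon<K$ the tolerance. The depth is then $O(m^{5/2}\log(2K/\epsilon))$. For fixed $m$ and an initial error of at most $3\epsilon$, say, the worst-case depth is asymptotic to $\binom{m+1}{2}\ln(K/\epsilon)/\ln\ln(K/\epsilon)$. For fixed $m$, the worst-case number of simplices is polynomial in $K/\epsilon$, with an exponent between $\Omega(m^2\log m)$ and $O(m^{5/2}\log m)$. For $m\ge8$ this exponent exceeds that of a uniform grid.

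**Keywords:** multiparametric programming, convex programming, simplicial partitions, worst-case complexity

## 1. Introduction

The solution of a multiparametric convex program can seldom be written in closed form. Explicit model predictive control therefore relies on approximations that are computed off-line and stored in a search tree. The number of leaves determines the memory needed by the controller, and the depth determines its response time.

A basic method for building such a tree is Algorithm 4.1 of Bemporad and Filippi [1], which extends a method for linear programs [5] and was applied to robust control in [12]. It interpolates the value function at the vertices of a simplex and finds, by one convex program, a point where the error is largest. If the error exceeds the tolerance, it splits the simplex there and recurses. In [1] the running time is bounded in terms of the number of leaves, and the evaluation time in terms of the depth. Neither quantity is bounded, and the tree is not shown to be finite. The usual argument based on shrinking diameters is unavailable, because the split point may lie arbitrarily close to a facet and long edges may survive many splits.

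The case of one parameter is well understood. There the method is the chord rule of the sandwich algorithm, which needs $O(\epsilon^{-1/2})$ intervals for a Lipschitz function [14]. Daskalakis, Diakonikolas and Yannakakis [3] showed that, for convex curves of length $L$ and Hausdorff error $\epsilon$, its worst-case ratio to the optimal number of points has order $\log(L/\epsilon)/\log\log(L/\epsilon)$. In higher dimension, the analyses we know of concern other rules. Mirebeau and Cohen [11] treat a greedy bisection of triangles for smooth strictly convex functions. Malyuta and Açıkmeşe [10] obtain a logarithmic depth bound in multiparametric programming by bisecting longest edges, which forces diameters to shrink. In global optimization, $\omega$-subdivision also splits at the solution of a subproblem, though a different one. Its convergence was open for decades before the proof of Locatelli and Raber [9]; see also [6]. To our knowledge, no termination theorem or a priori complexity bound was available for the rule of [1] with $m\ge2$.

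In this paper we ask how long this rule can keep splitting while the error hardly decreases. The answer depends on the slope of the value function. With $K$ as in the abstract and $E_0$ the initial error, we prove the following.

(i) The algorithm terminates for every Lipschitz value function, at a depth polynomial in $m$ and logarithmic in $K/\epsilon$ (Theorem 3.1). For $m\ge2$ no weaker modulus of continuity suffices, and a program with two convex quadratic constraints makes it run forever (Theorem 3.2 and Example 3.1).

(ii) Fix $m$. Over all instances with $\ln(K/\epsilon)\le\Lambda$ and $\ln(E_0/\epsilon)\le\lambda$, where $\lambda\ge1$ and $\Lambda/\lambda\to\infty$, the largest depth is asymptotic to $\binom{m+1}{2}\Lambda/\ln(\Lambda/\lambda)$ (Theorem 5.1).

(iii) For fixed $m$ the number of simplices is polynomial in $K/\epsilon$, but the worst-case exponent is at least $(\frac18-o(1))m^2\log_2m$, whereas a uniform grid has exponent $m$ (Theorem 5.2). Our upper bound on the exponent is larger by a factor $O(\sqrt m)$.

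The lower bounds in (ii) and (iii) hold for multiparametric linear programs, however ties between maximizers are broken.

## 2. The splitting algorithm

Let $V(\theta)$ be the optimal value of a program whose objective and constraints are jointly convex in the variables $x$ and the parameters $\theta\in\mathbb R^m$. Then $V$ is convex. We assume that it is finite and continuous on a full-dimensional simplex $S_0$. The partition built by the algorithm depends on the program only through $V$. Every convex function arises as a value function, namely that of $\min\{x: x\ge V(\theta)\}$, and this is a linear program when $V$ is piecewise affine.

For a full-dimensional simplex $S\subseteq S_0$, let $\bar V_S$ be the affine function that agrees with $V$ at the vertices of $S$, and define
$$g_S\triangleq\bar V_S-V,\qquad E(S)\triangleq\max_{\theta\in S}g_S(\theta).$$
The *gap* $g_S$ is nonnegative on $S$ and vanishes at its vertices. The *error* $E(S)$ is denoted by $\epsilon^{CP}(S)$ in [1]. We refer to the barycentric coordinates of a point of $S$ as its *weights*.

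**Algorithm 2.1** ([1], Algorithm 4.1). *Given a simplex $S$ and a tolerance $\epsilon>0$:*

1. *If $E(S)\le\epsilon$, return $S$.*
2. *Otherwise choose a maximizer $p$ of $g_S$ on $S$.*
3. *For each vertex $v$ on which $p$ has positive weight, call the algorithm on the simplex obtained by replacing $v$ with $p$.*

**Definition 2.1.** A *run* is the tree of calls generated from $S_0$ by some choice of maximizers. Its *depth* is the supremum of the number of splits along a branch, and its *size* is its number of leaves.

**Definition 2.2.** If $V$ is Lipschitz on $S_0$ in the Euclidean norm, $K$ denotes its Lipschitz constant multiplied by the diameter of $S_0$.

Until the end of Section 3.2 we assume that $V$ is Lipschitz, and we rescale the parameters so that $S_0$ has diameter one. The formula $\min_{z\in S_0}\{V(z)+K|\theta-z|\}$ extends $V$ to a convex $K$-Lipschitz function on $\mathbb R^m$. Since $g_S(\theta)$ is an average of the numbers $V(v)-V(\theta)$ over the vertices $v$,
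$$E(S)\le K\operatorname{diam}S.\tag{1}$$

### 2.1. Errors along a branch

Fix a path $S_0\supset S_1\supset\dots\supset S_T$ in a run. For $t<T$, *step $t$* passes from $S_t$ to $S_{t+1}$ by removing one vertex and inserting the split point $p_t$. We write $\bar V_t$, $g_t$, $E_t$ for the interpolant, gap and error of $S_t$. Thus $E_t=g_t(p_t)>\epsilon$ for $t<T$.

**Lemma 2.1.** *Let $s\le t<T$.*

*(a) We have $g_t\le g_s$ on $S_t$. Hence $E_t\le E_s$, and $p_t$ is not a vertex of $S_s$.*

*(b) The total weight of $p_t$ on those vertices of $S_t$ that are not vertices of $S_s$ is at most $E_s/E_t-1$.*

*(c) There is an affine function $a_t$ with $|\nabla a_t|\le K$ and $a_t(p_t)=V(p_t)$ such that $0\le V-a_t\le E_t$ on $S_t$. Moreover, $V-a_t=E_t$ at every vertex on which $p_t$ has positive weight.*

**Proof:** The affine function $g_s-g_t=\bar V_s-\bar V_t$ takes the value $g_s(v)\ge0$ at each vertex $v$ of $S_t$. This gives (a). If $\mu_v$ are the weights of $p_t$, it also gives
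$$E_s\ge g_s(p_t)=E_t+\sum_v\mu_vg_s(v).$$
A vertex of $S_t$ that is not a vertex of $S_s$ is some $p_r$ with $s\le r<t$, and $g_s(p_r)\ge E_r\ge E_t$. This proves (b).

The point $p_t$ minimizes the convex function $V-\bar V_t$ over $S_t$. By the optimality condition ([13], Theorem 27.4), $V$ has a subgradient $\xi$ at $p_t$ such that $(\xi-\nabla\bar V_t)'(\theta-p_t)\ge0$ on $S_t$. Put $a_t(\theta)\triangleq V(p_t)+\xi'(\theta-p_t)$. The affine function $\bar V_t-a_t$ attains its maximum over $S_t$ at $p_t$, with value $E_t$. It therefore equals $E_t$ at all vertices of positive weight. Since $a_t\le V\le\bar V_t$ on $S_t$, and $V=\bar V_t$ at the vertices, (c) follows. □

## 3. Termination

By Lemma 2.1(b), while the error stays nearly constant, new vertices lie close to a face spanned by old ones. We shall see that each short sequence of replacements of new vertices then flattens the simplex. The Lipschitz constant limits how much flattening can occur before the direction concerned becomes irrelevant.

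### 3.1. A volume potential

Assume $E_0>\epsilon$ and put $\eta\triangleq\epsilon/K$, so that $\eta<1$ by (1). Let $B$ be the unit ball, and define
$$w_t(\xi)\triangleq\max_{\theta,z\in S_t}\xi'(\theta-z),\qquad\|\xi\|_t\triangleq\max\{w_t(\xi),\eta|\xi|\}.$$
The norm $\|\cdot\|_t$ is the support function of $X_t\triangleq\operatorname{conv}((S_t-S_t)\cup\eta B)$. We track two quantities:

- $\Phi_t$ is the least volume of an ellipsoid centered at the origin and containing $X_t$, divided by the volume of $B$;
- $\kappa_t$ is the largest dimension of a subspace on which $w_t(\xi)\le\eta|\xi|$.

The sequence $\Phi_t$ is nonincreasing and $\Phi_t\ge\eta^m$. The sequence $\kappa_t$ is nondecreasing, and (1) shows that $\kappa_t\le m-1$ for $t<T$. Volumes of thickened bodies, and counts of thin directions, have been used as potentials in contextual search [7, 8]. Part (b) below is the parallel-cut estimate of the ellipsoid method [2].

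Fix $\delta$ with $0<\delta<1/(4\sqrt m)$, and put $\gamma\triangleq4\delta\sqrt m<1$.

**Lemma 3.1.** *(a) If $\kappa_t\ge k$, then $\Phi_t\le2^{m/2}\eta^k$.*

*(b) If $s<t$ and $\|\xi\|_t\le2\delta\|\xi\|_s$ for some $\xi\ne0$, then $\Phi_t\le\gamma\Phi_s$.*

**Proof:** Let $P$ be the orthogonal projection onto a $k$-dimensional subspace on which $w_t(\xi)\le\eta|\xi|$. Every $z\in X_t$ satisfies $|Pz|\le\eta$ and $|z|\le1$. Hence $X_t$ lies in the ellipsoid $|Pz|^2/\eta^2+|z-Pz|^2\le2$, which gives (a).

For (b), choose linear coordinates in which the optimal ellipsoid for $X_s$ is the unit ball and $\xi'z$ is a multiple of $z_1$. On $X_t$ we have $|z|\le1$ and $|z_1|\le2\delta$, so that
$$\frac{z_1^2}{4\delta^2m}+\Big(1-\frac1m\Big)\sum_{i\ge2}z_i^2\le1.$$
The relative volume of this ellipsoid is $2\delta\sqrt m\,(1-1/m)^{-(m-1)/2}$. The last factor, read as $1$ when $m=1$, is less than $2$. □

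Group the steps $0,\dots,T-1$ into *epochs* according to the value of $\lfloor\ln(E_0/E_t)/\ln(1+\delta)\rfloor$. Within an epoch, call a vertex *old* if it is a vertex of the first simplex of that epoch. Call a step *quiet* if the vertex it removes is not old. By Lemma 2.1(b), every split point has weight at least $1-\delta$ on old vertices.

**Lemma 3.2.** *Let $t=s+\kappa_s+1\le T$, and suppose that the steps $s,\dots,t-1$ are quiet and belong to one epoch. Then $\kappa_t>\kappa_s$ or $\Phi_t\le\gamma\Phi_s$.*

**Proof:** The simplices $S_s,\dots,S_t$ have the same old vertices. For $s\le r<t$, let $q_r$ be the point obtained from $p_r$ by keeping only its weights on old vertices and normalizing them. Then
$$p_r=(1-\delta)q_r+\delta z_r\quad\text{for some }z_r\in S_r\subseteq S_s.\tag{2}$$

Suppose first that step $u$ removes $p_r$, for some $s\le r<u<t$. Consider the affine function
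$$h\triangleq a_r-a_u=(V-a_u)-(V-a_r),$$
and let $\xi$ be its gradient. The point $p_u$ has positive weight on $p_r$, so Lemma 2.1(c) gives $h(p_r)=E_u$. At every old vertex contributing to $q_r$ we have $V-a_r=E_r$ and $V-a_u\le E_u$. Hence $h(q_r)\le E_u-E_r$, and (2) yields
$$E_r\le h(p_r)-h(q_r)=\delta\,\xi'(z_r-q_r)\le\delta\|\xi\|_s.$$
In particular $\xi\neq0$. On $S_t$ we have $-E_r\le h\le E_u\le E_r$, so $w_t(\xi)\le2E_r$. Also $\eta|\xi|\le2\eta K=2\epsilon<2E_r$. Thus $\|\xi\|_t\le2\delta\|\xi\|_s$, and Lemma 3.1(b) applies.

Otherwise the steps remove $\kappa_s+1$ distinct vertices of $S_s$. The remaining $m-\kappa_s$ vertices span a face $F$ that contains every $q_r$. By (2), $S_t\subseteq(1-\delta)F+\delta S_s$. The vectors $\xi$ for which $\xi'\theta$ is constant on $F$ form a subspace of dimension $\kappa_s+1$, and on it $w_t\le\delta w_s$. If $w_t(\xi)\le\eta|\xi|$ throughout this subspace, then $\kappa_t>\kappa_s$. If not, it contains a nonzero vector with $\|\xi\|_t=w_t(\xi)\le\delta\|\xi\|_s$, and Lemma 3.1(b) applies again. □

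### 3.2. A bound on the depth

**Theorem 3.1.** *Let $V$ be convex and Lipschitz on $S_0$, and let $0<\epsilon<E_0$. For every $\delta\in(0,1/(4\sqrt m))$, every run has depth at most*
$$\binom{m+1}{2}\left(1+\frac{\ln(2K/\epsilon)}{\ln(1/(4\delta\sqrt m))}\right)+(m+1)^2\left(1+\frac{\ln(E_0/\epsilon)}{\ln(1+\delta)}\right).\tag{3}$$
*In particular, the algorithm terminates, and its depth is at most*
$$\binom{m+1}{2}\log_2\frac{4K}{\epsilon}+(m+1)^2\Big(1+8\sqrt m\,\log_2\frac{E_0}{\epsilon}\Big).\tag{4}$$

**Proof:** We bound the length $T$ of the path fixed above. An epoch contains at most $m+1$ steps that are not quiet, and hence at most $m+2$ maximal stretches of quiet steps. Cut each stretch from left to right into *blocks*, where a block starting at step $s$ has length $\kappa_s+1$. At most $m-1$ steps of each stretch are left over. Each epoch therefore has at most
$$m+1+(m+2)(m-1)\le(m+1)^2$$
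steps outside blocks. There are at most $1+\ln(E_0/\epsilon)/\ln(1+\delta)$ epochs, which accounts for the second term of (3).

Let $n_k$ be the number of blocks, over all epochs, whose first step $s$ has $\kappa_s\ge k$. The total length of the blocks is $n_0+\dots+n_{m-1}$. Of the blocks counted by $n_k$, at most $m-k$ increase $\kappa$. By Lemma 3.2, each of the others multiplies $\Phi$ by at most $\gamma$. During these blocks $\Phi$ lies between $\eta^m$ and $2^{m/2}\eta^k$. Therefore
$$n_k\le m-k+\frac{(m-k)\ln(1/\eta)+(m/2)\ln2}{\ln(1/\gamma)}.$$
Summing over $k$ and using $m^2/2\le\binom{m+1}{2}$ gives the first term of (3). To obtain (4), take $\delta=1/(8\sqrt m)$ and use $\ln(1+\delta)\ge\delta\ln2$. □

*Remark 3.1.* Locating a parameter vector takes $O(m^3)$ operations per level of the tree ([1], Section 4.2.1). Since $E_0\le K$, the on-line search within an initial simplex is polynomial in $m$ and $\log(K/\epsilon)$.

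*Remark 3.2.* A value function is Lipschitz on any simplex contained in the interior of its domain. The general solver of [1], however, may place vertices on the boundary. Termination still holds if $V$ is continuous on $S_0$ and only the vertices of $S_0$ touch the boundary. Indeed, all split points then lie in the compact set $\{\theta\in S_0:g_0(\theta)\ge\epsilon\}$, on which the subgradients of $V$ are bounded by some $L$. The proof applies with any $\eta\in(0,1)$ such that $\eta L\le\epsilon$ and such that $\operatorname{diam}S\le\eta$ implies $E(S)\le\epsilon$.

### 3.3. Weaker moduli of continuity

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. We say that $V$ *has modulus* $\omega$ if $|V(\theta)-V(z)|\le C\omega(|\theta-z|)$ on $S_0$ for some constant $C$.

**Theorem 3.2.** *Let $m\ge2$. Algorithm 2.1 terminates for all initial simplices, all tolerances and all convex functions of modulus $\omega$ if and only if $\omega(y)/y$ is bounded. If this ratio is unbounded, there is such a function for which every run with $\epsilon\le1$ is infinite.*

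**Proof:** If the ratio is bounded, Theorem 3.1 applies. Otherwise concavity gives $\omega(y)/y\to\infty$ as $y\to0$. Let $e^1,\dots,e^m$ be the coordinate vectors, and for $0<b\le1$ put
$$V(\theta)\triangleq\theta_1^2-\omega(\theta_2),\qquad S(b)\triangleq\operatorname{conv}\{-e^1,e^1,be^2,e^3,\dots,e^m\}.$$
The function $V$ is convex. It has modulus $\omega$ on $S_0=S(1)$, because $\omega$ is subadditive and $y/\omega(y)$ is bounded on bounded intervals. The gap on $S(b)$ is
$$1-\theta_1^2-\sum_{i\ge3}\theta_i+\Big[\omega(\theta_2)-\frac{1+\omega(b)}{b}\,\theta_2\Big].$$
The bracket is zero at $\theta_2=0$, positive for small $\theta_2>0$, and equal to $-1$ at $\theta_2=b$. Hence $E(S(b))>1$, and every maximizer has the form $\tilde be^2$ with $0<\tilde b<b$. One child of $S(b)$ is then $S(\tilde b)$, and the argument repeats. □

*Example 3.1.* The program
$$\min_x\{x_1-x_2:\ \theta_1^2-x_1\le0,\ \ x_2^2-\theta_2\le0\}$$
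has value $\theta_1^2-\sqrt{\theta_2}$ and satisfies the assumptions of [1]. Starting from $S(1)$, the algorithm visits $S(1/16)$, $S(1/1600)$, and so on, and never splits their common base. Since the objective is linear, the interpolated optimizer is suboptimal by more than $1$ somewhere in each of these triangles. The failure is thus not due to a conservative error bound.

## 4. Instances with large trees

The proof of Theorem 3.1 suggests that $k$ thin directions allow $k+1$ splits for each contraction of the simplex. We now construct instances in which this happens, and in which $k$ of the vertices can be removed in any order. For $m=1$ the construction is a polygon with geometrically spaced breakpoints, in the spirit of the lower bounds in [3].

### 4.1. A family of multiparametric linear programs

A *schedule* consists of a number $\delta\in(0,1/2]$, a word $j_0j_1\dots j_{R-1}$ in the letters $1,\dots,m$, and numbers $1=\rho_0>\rho_1>\dots>\rho_R>0$ such that
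$$\rho_r<(1-\delta)\rho_u\quad\text{whenever }u<r<R\text{ and }j_u=j_r.\tag{5}$$
Let $n$ be the largest number of occurrences of a letter. A letter is *pending* at $r$ if it occurs in $j_r\dots j_{R-1}$, and $b_r$ denotes the number of letters that are not pending at $r$. Put $y_r\triangleq\delta^i$ if $j_r$ is the $i$th occurrence of its letter. Define
$$c_r(\theta)\triangleq-\sum_{u<r}\rho_u\frac{\theta_{j_u}}{y_u}\quad(0\le r\le R),\qquad\ell_r\triangleq c_r-\rho_r\quad(0\le r<R),$$
$$W\triangleq\max\{\ell_0,\dots,\ell_{R-1},\ c_R,\ 2\theta_1-2,\dots,2\theta_m-2\}.\tag{6}$$
The initial simplex is $\Delta\triangleq\operatorname{conv}\{0,e^1,\dots,e^m\}$. The function $W$ vanishes at its vertices and $W\ge\ell_0=-1$, so $E(\Delta)\le1$. Every partial derivative of every piece in (6) is at most $2\delta^{-n}$ in absolute value. Hence $K\le2\sqrt{2m}\,\delta^{-n}$.

**Lemma 4.1.** *There is $\tau$ with $0<\tau<\delta^n$ such that, for each $r<R$, we have $W=\ell_r=c_{r+1}$ on*
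$$P_r\triangleq\{\theta:\ \theta_{j_r}=y_r,\ \ 0\le\theta_i\le\tau\ \ (i\ne j_r)\}.$$

**Proof:** On $P_r$ we have $\ell_r=c_{r+1}\ge c_s$ for all $s>r$. So $\ell_r$ dominates $c_R$ and every $\ell_s$ with $s>r$. Also $2\theta_i-2\le-1=\ell_0$ on $P_r$. It remains to compare $\ell_r$ with $\ell_s$ for $s<r$. At the point $y_re^{j_r}$,
$$\ell_r-\ell_s=\rho_s-\rho_r-\sum_{s\le u<r,\ j_u=j_r}\rho_u\frac{y_r}{y_u}.$$
By (5), the term of index $u$ is at most $\delta\rho_u<\rho_u-\rho_{u^+}$, where $u^+\le r$ is the next occurrence of the same letter. These bounds telescope, so the sum, even if empty, is less than $\rho_s-\rho_r$. Thus $\ell_r>\ell_s$ at this point, and by continuity on all of $P_r$ when $\tau$ is small. □

**Proposition 4.1.** *For the function $W$ and $\epsilon=\rho_R$, some run has at least $\prod_{r<R}b_r!$ nodes at depth $\sum_{r<R}(b_r+1)$ on which $W$ is affine.*

**Proof:** We choose split points and mark some of the children, starting from the marked root. The splits are grouped into rounds $r=0,\dots,R-1$. At the start of round $r$, the vertices of every marked simplex will be

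- the origin;
- an *axis vertex* $\delta^ie^j$ for each pending letter $j$, where $i$ counts the occurrences of $j$ before $r$;
- $b_r$ further vertices, called *free*.

Moreover, $W=c_r$ will hold at all of these vertices. For $r=0$ the simplex $\Delta$ has these properties.

All split points of round $r$ will lie in $P_r$, where $W=c_r-\rho_r$. Call the vertices present since the start of the round *untouched*. Throughout the round the interpolant is at most $c_r$, so the gap is at most $c_r-\ell_r=\rho_r$. It equals $\rho_r>\epsilon$ at every point of $P_r$ in the convex hull of the untouched vertices. Any such point is therefore an admissible split point.

Write $j=j_r$, so that the axis vertex of $j$ is $(y_r/\delta)e^j$. Let $U$ be the set of untouched free vertices. If $U\ne\emptyset$, let $\bar u$ be its centroid and split at
$$p=\tau\bar u+(y_r-\tau\bar u_j)e^j\in P_r.$$
This point has weight $\tau/|U|$ on each vertex in $U$, and weight $\delta(1-\tau\bar u_j/y_r)\in(0,\delta]$ on the axis vertex. The remaining weight is positive and falls on the origin. Mark the $|U|$ children that remove a vertex of $U$. If $U=\emptyset$, split at $y_re^j$, mark the child that removes the axis vertex, and end the round.

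The round takes $b_r+1$ splits and multiplies the number of marked simplices by $b_r!$. At its end, $W=c_{r+1}$ at the new vertices by Lemma 4.1. The same holds at the untouched vertices, because their $j$th coordinate is zero. The point $y_re^j$ becomes the axis vertex of $j$ if $j$ is still pending, and all other new vertices are free. This restores the required properties.

After the last round, the convex function $W\ge c_R$ agrees with $c_R$ at all vertices of a marked simplex. It thus equals $c_R$ on that simplex. □

### 4.2. Removing ties

The maximizers chosen above need not be unique. We now force them by a perturbation, using the standard lifting that shows stellar subdivisions to be regular (see [4]).

A function $g$ has a *sharp maximum* at $p\in S$ if $g(\theta)\le g(p)-c|\theta-p|$ on $S$ for some $c>0$. A sharp maximum of $g_S$ stays at the same point when a function with sufficiently small Lipschitz constant is added to $V$. Indeed, on a fixed simplex the interpolant of that function also has small Lipschitz constant.

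**Proposition 4.2.** *For every schedule there is a convex piecewise affine function $V$ on $\Delta$, vanishing at its vertices, with $E(\Delta)\le2$ and $K\le3\sqrt m\,\delta^{-n}$, such that every run with $\epsilon=\rho_R$ contains all the marked nodes. The split points chosen in Proposition 4.1 are sharp maxima of the gaps of $V$, and $V$ is affine on the marked simplices of greatest depth. The function $V$ can be taken arbitrarily close to $W$ in the uniform norm.*

**Proof:** We first check that the marked splits are compatible. The split point of a marked simplex $S$ lies in the relative interior of the face $\sigma(S)$ spanned by the origin, the current axis vertex and $U$. Let $\tilde S$ be marked and of the same depth, with untouched free vertices $\tilde U$, and suppose that $\sigma(S)$ is a face of $\tilde S$. The two simplices have the same axis vertices. Also $W=c_r$ on $U$, while $W<c_r$ at the vertices inserted in the current round. Hence $U\subseteq\tilde U$. These sets have equal cardinality, so they coincide, and so do the two split points.

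List the distinct split points of each depth, in order of increasing depth, as $z_1,\dots,z_M$. Let $\mathcal T_0=\{\Delta\}$, and obtain $\mathcal T_i$ by splitting at $z_i$ every simplex of $\mathcal T_{i-1}$ that contains $z_i$. These are face-to-face triangulations. Suppose that the marked simplices of some depth all belong to the current triangulation. By the previous paragraph, each contains exactly one split point of that depth, so it is divided exactly into its children. By induction, a marked simplex with split point $z_i$ belongs to $\mathcal T_{i-1}$, and the marked simplices of greatest depth belong to $\mathcal T_M$.

Let $h_i$ be affine on the simplices of $\mathcal T_i$, equal to $1$ at $z_i$ and to $0$ at all other vertices. On a simplex of $\mathcal T_{i-1}$ that contains $z_i$, with weight functions $\mu_v$, we have
$$h_i(\theta)=\min\{\mu_v(\theta)/\mu_v(z_i):\ \mu_v(z_i)>0\}.$$
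On this simplex $h_i$ is concave, bends strictly across the new interior facets, and has a sharp maximum at $z_i$.

Put $\psi_0=0$ and $\psi_i=\psi_{i-1}-\nu_ih_i$, choosing $\nu_1,\nu_2,\dots>0$ successively. For small $\nu_i$, the function $\psi_i$ has a strictly convex bend across every interior facet of $\mathcal T_i$. Indeed, $-h_i$ supplies the bends across the new facets, and the earlier bends persist. Hence $\psi_i$ is convex.

Let $S$ be a marked simplex with split point $z_i$. Since $\psi_{i-1}$ is affine on $S$, the gap of $W+\psi_i$ on $S$ is the gap of $W$ plus $\nu_ih_i$. It therefore has a sharp maximum at $z_i$. For small $\nu_i$, the finitely many sharp maxima obtained earlier persist.

Set $V=W+\psi_M$. Adding a convex function does not decrease any error, so every run makes all the marked splits. The remaining assertions hold when the $\nu_i$ are small enough. □

## 5. Complexity analysis

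### 5.1. Worst-case depth

Let $D_m(\Lambda,\lambda)$ be the largest depth of a run, over all Lipschitz convex functions on $m$-dimensional simplices and all tolerances such that $\ln(K/\epsilon)\le\Lambda$ and $\ln(E_0/\epsilon)\le\lambda$.

**Theorem 5.1.** *Fix $m\ge1$. As $\Lambda/\lambda\to\infty$, uniformly in $\lambda\ge1$,*
$$D_m(\Lambda,\lambda)=(1+o(1))\binom{m+1}{2}\frac{\Lambda}{\ln(\Lambda/\lambda)}.$$
*The lower bound holds for every run on suitable piecewise affine value functions.*

**Proof:** Put $Q\triangleq\Lambda/\lambda$. Since $\Lambda\ge Q$, we have $\Lambda/\ln Q\to\infty$. Apply (3) with $\delta=(\ln Q)^2/Q$. The first term is $(1+o(1))\binom{m+1}{2}\Lambda/\ln Q$, and the second is $O(1+\Lambda/(\ln Q)^2)$. This proves the upper bound.

For the lower bound, fix $\zeta\in(0,1)$ and let $n=\lfloor\zeta\Lambda/\ln Q\rfloor$. Take $\delta=1/Q$ and $\rho_r=(1-2\delta)^r$. Take the word consisting of $n$ copies of $1$, then $n$ copies of $2$, and so on up to $m$. For large $Q$ this is a schedule. We have $b_r=j-1$ when $j_r=j$, so every run on the function of Proposition 4.2 has depth at least $n\binom{m+1}{2}$.

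With $\epsilon=\rho_{mn}$ and $Q$ large, $\ln(1/\epsilon)\le4mn/Q\le4m\lambda/\ln Q$. Consequently, for large $Q$,
$$\ln(E_0/\epsilon)\le\ln2+o(\lambda)\le\lambda,\qquad\ln(K/\epsilon)\le\ln(3\sqrt m)+\zeta\Lambda+o(\lambda)\le\Lambda.$$
Letting $\zeta\to1$ completes the proof. □

### 5.2. Worst-case size

Let $N_m(H)$ be the largest size of a run over all Lipschitz instances with $m$ parameters and $K/\epsilon\le H$. Define
$$\beta_m\triangleq\max_{1\le k\le m}k\log_4\big((m-k)!\big),\qquad\alpha_m\triangleq\left[\binom{m+1}{2}+8\sqrt m\,(m+1)^2\right]\log_2(m+1).$$

**Theorem 5.2.** *For each $m$ there are positive constants $C_1,C_2$ such that*
$$C_1H^{\beta_m}\le N_m(H)\le C_2H^{\alpha_m}\qquad(H\ge1).$$
*The lower bound holds for every run on suitable piecewise affine value functions. Moreover, $\beta_m>m$ for all $m\ge8$, and $\beta_m\ge(\frac18-o(1))m^2\log_2m$ as $m\to\infty$.*

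**Proof:** Each node has at most $m+1$ children, so the upper bound follows from (4) and $E_0\le K$.

Let $k$ attain the maximum defining $\beta_m$. Take the word $12\dots k$ repeated $n$ times, so that $R=kn$, and put
$$\delta=\tfrac12,\qquad\rho_r=2^{-r/k}\Big(1-\frac r{2R}\Big).$$
Equal letters are at least $k$ positions apart, so (5) holds. Furthermore $b_r\ge m-k$ for every $r$. Let $Z_n$ be the function given by Proposition 4.2. With $\epsilon=2^{-n-1}$ we have $K/\epsilon\le6\sqrt m\,4^n$, and every run has size at least
$$\big((m-k)!\big)^{kn}=4^{n\beta_m}.$$
For large $H$, choose the largest $n$ with $6\sqrt m\,4^n\le H$. Bounded values of $H$ are covered by decreasing $C_1$.

The choice $k=3$ gives $\beta_8\ge3\log_4120>10$, and $3\log_4((m-3)!)$ grows by more than one at each subsequent value of $m$. The asymptotic estimate follows from $k=\lfloor m/2\rfloor$ and Stirling's formula. □

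By (1), a uniform subdivision of $S_0$ meets the tolerance with $O(H^m)$ simplices for fixed $m$. With ten parameters, for instance, the grid has exponent $10$, while $\beta_{10}>18.9$.

The function $Z_n$ depends on the tolerance. The same growth also occurs for a single function along a sequence of tolerances.

**Corollary 5.1.** *For each $m$ there are a Lipschitz convex function $V$ on $\Delta$ and tolerances $\epsilon_i\to0$ such that every run with tolerance $\epsilon_i$ has size at least $\epsilon_i^{-\beta_m+o(1)}$.*

**Proof:** Extend $Z_n$ to $\mathbb R^m$ as the maximum of its pieces. We construct convex functions $V^i$ and nested simplices $S^i$, starting from $V^0=0$ and $S^0=\Delta$. At stage $i$, finitely many splits are forced by sharp maxima, some of them lead to $S^i$, and $V^i$ is affine on $S^i$. Choose $L_i>0$ so that these maxima survive the addition of any $L_i$-Lipschitz function, with $L_i\le L_{i-1}/2$ if $i\ge1$.

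Let $A_i$ be an affine bijection taking $S^i$ onto $\Delta$. There is $d_i>0$, independent of $n$, such that $d_i2^{-n}Z_n\circ A_i$ has Lipschitz constant at most $L_i/2$. Add this function to $V^i$ to obtain $V^{i+1}$, and put $\epsilon_i=d_i4^{-n}/2$. Inside $S^i$, the gaps of $V^{i+1}$ are scaled copies of those of $Z_n$. Choose $n$ so large that $\epsilon_i$ is less than half of every earlier tolerance, and that
$$4^{n\beta_m}\ge\epsilon_i^{-\beta_m+1/(i+1)}.$$
Let $S^{i+1}$ be the copy in $S^i$ of a marked simplex of greatest depth.

Each increment vanishes at a point of $\Delta$, and the Lipschitz constants of the increments are summable. Hence $V^i$ converges on $\Delta$ to a Lipschitz convex function $V$. The difference $V-V^i$ is convex and $L_i$-Lipschitz, so all forced split points persist and no error decreases. Every run with tolerance $\epsilon_i$ therefore reaches $S^i$ and makes all the marked splits inside it. □

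*Remark 5.1.* The large output is caused by the splitting rule. For fixed $m$, the function $W$ behind $Z_n$ has $O(n)$ pieces, so its regions of linearity can be triangulated with a number of simplices polynomial in $n$. If $|Z_n-W|\le\epsilon/2$, that partition meets the tolerance for $Z_n$. Thus, for $m\ge3$, the algorithm can return a power of $K/\epsilon$ simplices where a power of $\log(K/\epsilon)$ suffices. This contrasts with the sublogarithmic performance ratio found for curves in [3].

*Example 5.1.* Unfavorable ties are costly even for $V(\theta)=\theta_1^2$ on $\Delta$, with $m\ge2$. Suppose that the vertices of a simplex form two groups, lying on the hyperplanes $\theta_1=a$ and $\theta_1=a+h$. As long as both groups have surviving members, split at the midpoint of the centroids of those members. This point attains the largest possible gap $h^2/4$, and any surviving member may be removed. When one group is exhausted, the same configuration recurs with $h/2$ in place of $h$.

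If the groups have $i$ and $m+1-i$ members, there are $2i(m+1-i)(m-1)!\ge2\,m!$ removal sequences of length $m$, and at least one shorter sequence. Hence some run with $\epsilon=4^{-n-1}$ has size at least $(2\,m!+1)^n$. The exponent $\log_4(2\,m!+1)$ exceeds $m/2$, which is the exponent of a uniform grid for a quadratic function.

## 6. Conclusions

Splitting at an exact maximizer of the interpolation error terminates for Lipschitz value functions. With two or more parameters, it can fail under every weaker concave modulus of continuity. In the Lipschitz case the tree is shallow, and we have found its worst-case depth, including the leading constant, when $\ln(K/\epsilon)$ is large compared with $\max\{1,\ln(E_0/\epsilon)\}$. The tree can nevertheless have far more leaves than a uniform grid has cells.

We have not determined the exact exponent of the worst-case size. Theorem 5.2 places it between orders $m^2\log m$ and $m^{5/2}\log m$, and closing this gap remains open.
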